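\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large Fixed-$b$ Sieve Bootstrap: Universal Calibration of Confidence Intervals and Spectral Confidence Bands}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The sieve bootstrap resamples a time series of length $n$ from a fitted autoregression of order $p$. Its standard theory lets $p$ grow like a small power of $n$, and the resulting limits do not reflect the order. Shao and Politis asked whether their fixed-$b$ calibration has a counterpart for this method. We answer the question for linear processes and the Yule--Walker fit by finding the limit of the bootstrap when $p/n\to b$. For autocorrelations, ratio statistics and the entire normalized spectral distribution function, the bootstrap converges to the correct Gaussian limit with its covariance multiplied by a constant $\tau(b)$ that does not depend on the process. Dividing the radius by $\sqrt{\tau(b)}$ gives asymptotically exact confidence bands without a second round of resampling. The uncalibrated bands are asymptotically exact if and only if $b=0$. For the mean, the variance factor is random but the p-value is asymptotically pivotal. These results hold for $b<1/2$ with resampled residuals and for all $b\le1$ with Gaussian innovations. They follow from a universality theorem for the fitted spectrum across all frequencies.
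\end{abstract}

\section{Introduction}

Nonparametric resampling of a dependent series requires a smoothing parameter. For the sieve bootstrap [Kreiss (1992), B\"uhlmann (1997)], this is the order $p$ of the autoregression that generates the resamples. Kreiss et al.\ (2011) determined the statistics for which the method is valid when $p=o\{(n/\log n)^{1/4}\}$. They include the mean and, for linear processes, the autocorrelations and other ratio statistics. The usual proofs bound the sum of the absolute errors of the fitted coefficients, an approach that goes back to Berk (1974). Each coefficient has an error of order $n^{-1/2}$, so this approach cannot reach orders beyond $\sqrt n$.

For subsampling and the block bootstrap, Shao and Politis (2013) made the smoothing parameter visible in the limit by keeping it a fixed fraction $b$ of the sample size, following Kiefer and Vogelsang (2005). Their p-value has a pivotal limit for a scalar parameter. For confidence bands it does not, so they subsample a second time, and their treatment of spectral bands rests on a conjectured limit theorem. Huang and Shao (2016) showed that fixed-$b$ subsampling also has a coverage bound strictly below one. The last open problem of Shao and Politis asks whether sieve bootstrap confidence sets admit a fixed-$b$ calibration. This requires a different kind of argument. A block statistic is a functional of a partial sum process, whereas a fit of order $bn$ inverts a random Toeplitz matrix that is not close to its expectation.

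In this paper we show that the calibration exists, and that it is simplest for spectral bands. When $p/n\to b$, the bootstrap reproduces the limit process of the normalized spectral distribution function up to a factor $\sqrt{\tau(b)}$ that depends on $b$ alone (Theorem~\ref{th:band}). We have $\tau(0)=1$ and $\tau(b)>1$ for $b>0$, so $p=o(n)$ is the exact range of validity of the usual bands. The same constant calibrates every ratio statistic (Theorem~\ref{th:ratio}). The mean has a random variance factor with a universal law (Theorem~\ref{th:mean}). For the average of a general function of a Gaussian series, the two factors act on the first two Hermite components and the other components are unaffected (Theorem~\ref{th:herm}).

The closest earlier work is that of Sun and Kaplan (2012), who proposed orders proportional to $n$ for the Yule--Walker long run variance estimator and reported a pivotal limit for the Wald statistic. The idea of pivotality at frequency zero is theirs. The bootstrap also depends on the fit at all other frequencies, on the phase of the fitted filter and on the individual residuals. Controlling these is the content of Theorem~\ref{th:fit}. Basak et al.\ (2014) studied the eigenvalue distribution of sample autocovariance matrices of proportional size, and El Karoui and Purdom (2018) studied the bootstrap in regression with proportionally many covariates. Our proofs borrow the localization of Christoffel functions from M\'at\'e et al.\ (1991) and the comparison of reproducing kernels from Lubinsky (2009). Working at points inside the unit disk was suggested by Eichinger et al.\ (2021) and Bessonov and Denisov (2021).

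Section~\ref{sec:mean} describes the method and treats the mean. Sections~\ref{sec:finite} and~\ref{sec:infinite} treat finite and infinite dimensional parameters. Section~\ref{sec:conc} lists what remains open, and all proofs are in Section~\ref{sec:app}.

\section{Inference for the mean}
\label{sec:mean}

We observe $X_1,\dots,X_n$ from $X_t=\mu+\sum_{j\in\Z}\psi_j\varepsilon_{t-j}$, and make two assumptions throughout.

\medskip
(A.1) The $\varepsilon_t$ are iid with mean zero, variance one and finite moments of all orders.

(A.2) $\sum_j|j\psi_j|<\infty$, and $\psi(\lambda)=\sum_j\psi_je^{ij\lambda}$ has no real zero.

\medskip
Write $\av{u}=(2\pi)^{-1}\int_{-\pi}^{\pi}u(\lambda)d\lambda$ and $f=|\psi|^2$. Put $Y_t=X_t-\bar X_n$ for $1\le t\le n$ and $Y_t=0$ otherwise, and let
\[d(\lambda)=n^{-1/2}\sum_tY_te^{it\lambda},\qquad I=|d|^2,\qquad \hat\gamma(j)=\av{Ie^{ij\lambda}}.\]
For $1\le p<n$, the Yule--Walker polynomial $A(z)=\sum_{j=0}^pA_jz^j$, with $A_0=1$, minimizes $\sum_{t\in\Z}e_t^2$, where $e_t=\sum_jA_jY_{t-j}$. Denote the minimum by $n\hat\sigma^2$. The fitted filter, spectrum and autocovariances are
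\[\Psi(\lambda)=\hat\sigma/A(e^{i\lambda}),\qquad \hat f=|\Psi|^2,\qquad \gamma^*(j)=\av{\hat fe^{ij\lambda}}.\]
Recall that $A$ has no zero in the closed unit disk and that $\gamma^*(j)=\hat\gamma(j)$ for $|j|\le p$.

The bootstrap series is the stationary solution of $\sum_jA_j(X^*_{t-j}-\bar X_n)=\varepsilon_t^*$, with conditionally iid innovations. The \emph{residual bootstrap} draws them from the centered versions of $e_{p+1},\dots,e_n$, as in B\"uhlmann (1997). The \emph{Gaussian bootstrap} draws them from $N(0,\hat\sigma^2)$. Theorems~\ref{th:mean}--\ref{th:band} assume the following.

\medskip
(A.3) $p\to\infty$ and $p/n\to b$, where $b\in[0,1/2)$ for the residual bootstrap and $b\in[0,1]$ for the Gaussian bootstrap.

\medskip
The condition $b<1/2$ means that there are more residuals than coefficients. Our limits involve three objects that depend only on $b$ and are constructed in Theorem~\ref{th:fit}. Two are constants, $\kappa(b)$ and $\tau(b)$. The third is a positive functional $V_b$ of the bridge $W(t)-tW(1)$, where $W$ is a standard Brownian motion. All three equal one at $b=0$.

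Let $pval(\mu)=\PP^*(|\bar X^*_n-\bar X_n|\ge|\bar X_n-\mu|)$, where $\PP^*$ is probability given the data. Set $\widetilde V_b=\kappa(b)V_b/(1-b)$ for the residual bootstrap and $\widetilde V_b=V_b$ for the Gaussian bootstrap.

\begin{theorem}
\label{th:mean}
The bootstrap law of $\sqrt n(\bar X^*_n-\bar X_n)$ converges in distribution to the random law $N(0,f(0)\widetilde V_b)$. It is consistent if and only if $b=0$. At the true mean,
\[pval(\mu)\to_D S(b):=2\Phi\bigl(-|W(1)|/\widetilde V_b^{1/2}\bigr).\]
\end{theorem}

Since $W(1)$ is independent of $V_b$, the distribution function of $S(b)$ is continuous and strictly increasing on $[0,1]$. If $S_\alpha(b)$ is its $\alpha$ quantile, the interval $\{\mu:pval(\mu)\ge S_\alpha(b)\}$ has limiting coverage $1-\alpha$ for every $\alpha\in(0,1)$. In particular, there is no coverage bound. The quantile can be simulated from Gaussian white noise.

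\section{Finite dimensional parameter}
\label{sec:finite}

\subsection{Ratio statistics}

Let $w$ be a real even function of bounded variation that is not almost everywhere constant, and put $T(u)=\av{wu}/\av{u}$. The ratio statistic $T(I)$ estimates $T(f)$ [Dahlhaus and Janas (1996)]. The choice $w(\lambda)=\cos j\lambda$ gives the autocorrelation at lag $j$. The limit of $\sqrt n\{T(I)-T(f)\}$ is $N(0,\Sigma_w)$, where $\Sigma_w=2\av{\{w-T(f)\}^2f^2}/\av{f}^2$. Let $I^*$ be the periodogram of the bootstrap sample, centered at its own mean.

\begin{theorem}
\label{th:ratio}
The bootstrap law of $\sqrt n\{T(I^*)-T(\hat f)\}$ converges in probability to $N(0,\tau(b)\Sigma_w)$.
\end{theorem}

The symmetric p-value therefore tends to $2\Phi(-|W(1)|/\sqrt{\tau(b)})$. Calibration replaces the level $\alpha$ by $2\Phi\{\Phi^{-1}(\alpha/2)/\sqrt{\tau(b)}\}$.

\subsection{Functionals of the marginal distribution}

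Let $g=\sum_{q\ge1}g_qH_q$ be the Hermite expansion of a function that is centered and square integrable under $N(0,1)$. Let $\rho$ be the autocorrelation function of $X_t$, and put $\Sigma_q=q!\,g_q^2\sum_j\rho(j)^q$. For Gaussian data, $n^{-1/2}\sum_tg\{(X_t-\mu)/\av{f}^{1/2}\}$ has limit $N(0,\sum_q\Sigma_q)$ [Breuer and Major (1983)].

\begin{theorem}
\label{th:herm}
For the Gaussian bootstrap, the conditional law of $n^{-1/2}\sum_{t=1}^ng\{(X_t^*-\bar X_n)/\hat\gamma(0)^{1/2}\}$ converges in distribution to
\[N\Bigl(0,\;V_b\Sigma_1+\tau(b)\Sigma_2+\sum_{q\ge3}\Sigma_q\Bigr).\]
\end{theorem}

When several components are present, as for the indicator of a half line, the relative distortion of the variance depends on $\rho$. A universal variance factor is thus a special property of the mean and of spectral statistics.

\section{Infinite dimensional parameter}
\label{sec:infinite}

\subsection{Spectral distribution function}

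Let $F(\lambda)=\int_0^\lambda f/\int_0^\pi f$, and define $F_n$, $F^*$ and $F_n^*$ in the same way from $I$, $\hat f$ and $I^*$. In $C[0,\pi]$ we have $\sqrt n(F_n-F)\Rightarrow G$, where $G$ is a centered Gaussian process with covariance $2\av{a_\lambda a_{\lambda'}f^2}/\av{f}^2$ and $a_\lambda={\bf 1}_{[-\lambda,\lambda]}-F(\lambda)$. Let $q^*$ be the bootstrap $1-\alpha$ quantile of $\|F_n^*-F^*\|_\infty$.

\begin{theorem}
\label{th:band}
The bootstrap law of $\sqrt n(F_n^*-F^*)$ on $C[0,\pi]$ converges in probability to the law of $\sqrt{\tau(b)}\,G$. For every $\alpha\in(0,1)$,
\[\PP\bigl\{\|F_n-F\|_\infty\le q^*/\sqrt{\tau(p/n)}\bigr\}\to1-\alpha.\]
The limiting coverage of the uncalibrated band $F_n\pm q^*$ equals $1-\alpha$ if $b=0$ and exceeds $1-\alpha$ if $b>0$.
\end{theorem}

\begin{remark}{\rm
The data are not needed to find $\tau(p/n)$. Fit order $p$ to a simulated iid $N(0,1)$ sample of length $n$ and compute $\sum_{|j|<n}(1-|j|/n)\gamma^*(j)^2$. By (\ref{eq:tau}) below, this differs from $\tau(p/n)$ by $o_p(1)$.}
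\end{remark}

\subsection{The fitted spectrum}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$, uniformly in the deterministic parameters involved. We write $U\prec U'$ if, for every $\nu>0$, $|U|\le n^\nu U'$ w.o.p. The positive constants $c$ and $C$ may change from line to line. Let $f_p$ be the spectrum of the population Yule--Walker fit of order $p$. Put $m(x)=(e^{ix}-1)/(ix)$, and $u_x(\lambda)=u(\lambda+x/n)$ for a function $u$ of the frequency.

\begin{theorem}
\label{th:fit}
There are continuous functions $\kappa$ and $\tau$ on $[0,1]$, bounded functions $Q_b$ and $R_b$ on $\R$, and bridge functionals $V_b\in(0,\infty)$ that are continuous in probability in $b$, none depending on the process, such that the following holds uniformly in $1\le p<n$ and $b\in[0,1]$ with $|b-p/n|\le1/n$.

(a) $\sup\hat f+\sup(1/\hat f)+\max_t|e_t|\prec1$.

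(b) For each deterministic function $a$ with $|a|\le1$ and each $|x|\le n^c$, w.o.p.,
\[\av{a\hat f\hat f_x}=Q_b(x)\av{af_p^2}+O(n^{-c}),\qquad
\av{a\overline\Psi\Psi_x}=R_b(x)\av{af_p}+O(n^{-c}).\]
Here $|R_b|\le R_b(0)=1$ and $\tau(b)=(2\pi)^{-1}\int|m|^2Q_b\,dx$.

(c) W.o.p., $n^{-1}\sum_{t=p+1}^ne_t^2=\hat\sigma^2\{\kappa(b)+O(n^{-c})\}$.

(d) Let $\hat V=\sum_{|j|<n}(1-|j|/n)\gamma^*(j)/f(0)$. The data can be coupled with $W$ so that $\sqrt n(\bar X_n-\mu)/\psi(0)-W(1)$ and $\log(\hat V/V_b)$ tend to zero in probability.

(e) $\kappa(0)=\tau(0)=V_0=1$, and $\kappa(b)>0$ for $b<1/2$. For $b>0$,
\[\tau(b)\ge1+\tfrac23\{1-(1-b)^3\},\qquad \PP(V_b<y)>0\ \text{ for all }y>0.\]
\end{theorem}

Informally, $\hat f$ is $f$ times a universal noise that varies on the frequency scale $1/n$. The difficulty is to show that the fit near a frequency depends only on the periodogram near that frequency. We first show that an associated extremal problem is local if the order is allowed a little slack (Lemma~\ref{le:comp}). Brownian scaling then shows that the slack costs little, because a small change of order is equivalent in law to a small change of sample length (Lemma~\ref{le:dil}). Finally, an inequality for orthogonal polynomials recovers the fit at the exact order $p$ from the extremal problem (Lemmas~\ref{le:chain} and~\ref{le:B}).

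\section{Conclusion}
\label{sec:conc}

Sieve bootstrap confidence sets for the mean, for ratio statistics and for the normalized spectral distribution function can be calibrated at fixed $b$ with quantities computed from white noise. Several questions remain. (1) We have no closed forms for $\tau(b)$, $\kappa(b)$ or the law of $V_b$. (2) We prove $\kappa(b)>0$ only for $b<1/2$. Positivity on $[1/2,1)$ would extend the results for the residual bootstrap to that range. (3) The proofs use the Toeplitz form of the Yule--Walker equations, and do not cover least squares or Burg fits. (4) The results are first order limits. They do not identify the best order, and we have not studied finite sample coverage.

\section{Appendix}
\label{sec:app}

Besides textbook facts, we use four published results. Here $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm and $q\ge2$.

(T1) [Zaitsev (1987)] A sum of independent centered vectors in $\R^D$, each of norm at most $t$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $y$ with probability at most $CD^{5/2}\exp\{-y/(CD^{5/2}t)\}$.

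(T2) [Whittle (1960)] For independent centered $\xi_j$, $\|\xi^TM\xi-\E\xi^TM\xi\|_q\le C_q\sup_j\|\xi_j\|_{2q}^2\|M\|_{HS}$.

(T3) [Boucheron et al.\ (2005)] If $Z$ is a function of independent variables and $Z_k$ is its value after the $k$th variable is redrawn, then $\|Z-\E Z\|_q\le C_q\|\{\sum_k(Z-Z_k)^2\}^{1/2}\|_q$.

(T4) [Baxter's theorem; Simon (2005), Chapter 5] Under (A.2), the partial autocorrelations $\alpha_k$ satisfy $\sum_kk|\alpha_k|<\infty$. Hence $f_p$ and $1/f_p$ are bounded uniformly in $p$, and $\|f_p-f\|_\infty=O(1/p)$.

\subsection{The periodogram on the scale $1/n$}

Let $d^\varepsilon$ be defined like $d$ from $\varepsilon_1,\dots,\varepsilon_n$, and let $m_n(\lambda)=n^{-1}\sum_{t=1}^ne^{it\lambda}$. The sequences $(X-\mu){\bf 1}_{[1,n]}$ and $\psi*(\varepsilon{\bf 1}_{[1,n]})$ are at $\ell^1$ distance $\prec1$, by (A.2) and Minkowski's inequality. Also $\{\psi(\lambda)-\psi(0)\}m_n(\lambda)=O(1/n)$. Together with moment bounds on a grid, this gives
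\begin{equation}
\label{eq:rep}
\sup|d-\psi d^\varepsilon|\prec n^{-1/2},\qquad \sup|d|\prec1.
\end{equation}
Lemmas~\ref{le:reg}--\ref{le:bound} use only (\ref{eq:rep}), and only require $\varepsilon_1,\dots,\varepsilon_n$ to be independent and standardized, with uniformly bounded moments. Before applying (T1) we truncate them at $n^{1/10}$ and recenter. W.o.p.\ this changes $d^\varepsilon$ by less than any power of $1/n$, and the same is true of its covariances.

Put $\zeta^\lambda(x)=d(\lambda+x/n)/\psi(\lambda)$ and $v^\lambda=|\zeta^\lambda|^2$. We compare $\zeta^\lambda$ with
\[\zeta(x)=\int_0^1\{e^{ixt}-\chi m(x)\}\,dW(t).\]
In the \emph{complex model}, $\chi=0$ and $W$ is a standard complex Brownian motion. In the \emph{bridge model}, $\chi=1$ and $W$ is real.

Fix $\eta=1/100$. If a centered Gaussian process $U$ and its derivative have standard deviation at most $\vartheta$ at every point, then
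\begin{equation}
\label{eq:sup}
\bigl\|\sup_x|U(x)|(1+|x|)^{-\eta/2}\bigr\|_q\le C_q\vartheta.
\end{equation}
This follows by bounding $|U|$ on each unit interval by the integral of $|U|+|U'|$ and summing high moments.

Let $\cP_b$ consist of the functions $P(x)=\int e^{ixt}a(t)dt$ with $a\in C_c^\infty(0,b)$. Write $\|P\|_v^2=(2\pi)^{-1}\int|P|^2v\,dx$, and $\|P\|_{(\beta)}$ when $v=(1+|x|)^\beta$. A weight $v$ is \emph{$M$-regular} if
\[v(x)\le M(1+|x|)^\eta\quad\text{and}\quad\|P\|^2_{(-\eta)}\le M\|P\|_v^2\ \text{ for all }P\in\cP_2.\]

\begin{lemma}
\label{le:reg}
In either model, $|\zeta|^2$ is $M$-regular for some $M$ with all moments finite. For the data, $\|P\|_{(0)}\prec\|P\|_{v^\lambda}$ simultaneously for all $\lambda$ and all $P\in\cP_2$. Hence all $v^\lambda$ are $M$-regular with $M\prec1$, and the sample autocovariance matrices of size at most $2n$ and their inverses have norm $\prec1$.
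\end{lemma}

\begin{proof}
Fix $R>0$. For an entire function $\zeta$ and real $x$, let $M_1(x)$ be the maximum of $|\zeta|$ on the disk $|z-x|\le R$, and $M_0(x)$ its maximum on $[x-R/2,x+R/2]$. The function $\log(M_1/|\zeta|)$ is nonnegative and superharmonic on the disk. The Poisson kernel is at least $1/3$ within half the radius, so the mean of this function on the boundary circle is at most $3\log(M_1/M_0)$. Subharmonicity of $\log|P|$ and Jensen's inequality give
\begin{equation}
\label{eq:harn}
|P(x)|^2\le\frac{M_1(x)^4}{M_0(x)^6}\,\frac1{2\pi}\int_0^{2\pi}|(P\zeta)(x+Re^{it})|^2dt.
\end{equation}
In our cases $P\zeta$ is the Fourier transform of a function on $[0,3]$. By Plancherel's theorem, the integral over $x$ of the circle mean in (\ref{eq:harn}) is at most $e^{6R}\int|P\zeta|^2dx$.

In the models, the $\zeta(2\pi j)$ with $j\ge1$ are iid standard complex normal, as are those with $j\le-1$. For given $q$ and large $R$, the suprema of $M_1^4M_0^{-6}$ over unit intervals therefore have uniformly bounded $q$th moments. If $q\eta>1$, summation shows that $\sup_xM_1^4M_0^{-6}(1+|x|)^{-\eta}\in L^q$. The upper bound on $|\zeta|^2$ is (\ref{eq:sup}).

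For the data, $M_1\le e^R\sup_\R|\zeta^\lambda|\prec1$. At $k$ Fourier frequencies in $(0,\pi)$, $d^\varepsilon$ has the covariance of iid complex normals. By (T1) and (\ref{eq:rep}), the probability that $|d|\le n^{-\nu}$ at all of them is $O(n^{-2k\nu})$ for $\nu<1/4$. Given $\nu$ and $K$, a union bound with large $k$ and $R$ gives $\inf_xM_0\ge cn^{-\nu}$ outside probability $O(n^{-K})$. The statement about matrices follows by approximating step functions $a$.
\end{proof}

\begin{lemma}
\label{le:coup}
Fix $\theta\in(0,1/4]$ and put $\delta=\theta/10^4$. Let $\lambda_1,\dots,\lambda_k\in(0,\pi)$, with $k\le2n^\delta$, be at distance at least $n^{\theta/2-1}$ from each other and from $0$ and $\pi$. There is a coupling with independent complex models $\zeta_i$ such that, simultaneously in $i$ and $x$,
\[|\zeta^{\lambda_i}(x)-\zeta_i(x)|+\bigl|v^{\lambda_i}(x)-|\zeta_i(x)|^2\bigr|\prec n^{-100\delta}(1+|x|).\]
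The same holds for $\zeta^0$ and the bridge model, jointly with $n^{-1/2}\sum_t\varepsilon_t-W(1)\prec n^{-100\delta}$.
\end{lemma}

\begin{proof}
Let $N=n^{200\delta}$. Evaluate $d^\varepsilon(\lambda_i+x/n)$ on a grid of mesh $1/N$ in $|x|\le N$. This gives a real vector of dimension $D\le Cn^{\theta/20}$. Since
\[\E\, d^\varepsilon(\lambda)\overline{d^\varepsilon(\lambda')}=m_n(\lambda-\lambda')-m_n(\lambda)\overline{m_n(\lambda')},\]
its covariance matrix $\Sigma$ differs entrywise by $O(n^{-\theta/2})$ from the covariance matrix $\Sigma'$ of the models. By (T1) and the inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$, the two vectors can be coupled with coordinate errors $\prec D^3n^{-2/5}+(Dn^{-\theta/2})^{1/2}\le C/N$.

Both processes have derivatives $\prec1$ on $|x|\le N$. By (\ref{eq:rep}), $\zeta^{\lambda_i}-\zeta_i\prec1/N$ on that whole interval. For $|x|>N$ the claim follows from the upper bounds (\ref{eq:rep}) and (\ref{eq:sup}). At frequency zero, add the coordinate $n^{-1/2}\sum_t\varepsilon_t$ and argue in the same way.
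\end{proof}

\subsection{An extremal problem}

For $P\in\cP_2$, real $x$ and $s\ge1$,
\begin{equation}
\label{eq:eval}
|P(x)|\le C(1+|x|)^{\eta/2}\|P\|_{(-\eta)},\qquad P(is)=\frac1{2\pi}\int\frac{P(x)}{s+ix}\,dx.
\end{equation}
The inequality holds because $P$ equals its convolution with a fixed Schwartz function. For regular $v$, these evaluations are thus continuous on the completion of $\cP_b$ under $\|\cdot\|_v$. Let $P_b^v$ be the unit vector of this Hilbert space that maximizes ${\rm Re}\,P(is)$. It is the normalized reproducing kernel at $is$. Put
\[J_b^v=J_b^v(s)=\log\{2sP_b^v(is)^2\},\qquad \cE_b^v(x)=\frac{s-ix}{\sqrt{2s}}\,P_b^v(x).\]
Note that $J_b^v$ is nondecreasing in $b$.

\begin{lemma}
\label{le:comp}
Let $v,v'$ be $M$-regular with $|v-v'|\le\vartheta(1+|x|)^\beta$, where $0\le\beta\le1$. For $0<u\le1$ put $\Delta=us+C\vartheta Mu^{-\beta-\eta}$. If $b>0$ and $b+u\le b'\le2$, then $J_b^v\le J_{b'}^{v'}+\Delta$. If $|b-b'|\le u$ and $2u<b\le2-2u$, then
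\[\|P_b^v-P_{b'}^{v'}\|_{(-\eta)}^2\le CM(J^v_{b+2u}-J^v_{b-2u}+\Delta).\]
\end{lemma}

\begin{proof}
Let $b+u\le b'$ and $P(x)=m(ux)P_b^v(x)$. Multiplication by $m(ux)$ maps $\cP_b$ into $\cP_{b'}$. We have $|m|\le1$ and $|m(ux)|^2(1+|x|)^{\beta+\eta}\le Cu^{-\beta-\eta}$, so $\|P\|_{v'}^2\le1+C\vartheta Mu^{-\beta-\eta}$. The inner product of $P$ with $P_{b'}^{v'}$ is
\[P(is)/P_{b'}^{v'}(is)\ge\exp\{(J_b^v-J_{b'}^{v'}-us)/2\}\ge1+(J_b^v-J_{b'}^{v'}-us)/2.\]
Therefore
\begin{equation}
\label{eq:comp}
0\le\|m(u\,\cdot)P_b^v-P_{b'}^{v'}\|_{v'}^2\le J_{b'}^{v'}-J_b^v+\Delta,
\end{equation}
which proves the first claim. For the second, use (\ref{eq:comp}) to compare $m(u\,\cdot)P^v_{b-2u}$ with both $P_b^v$ and $P_{b'}^{v'}$, and note that $J_{b'}^{v'}\le J^v_{b+2u}+\Delta$.
\end{proof}

\begin{lemma}
\label{le:dil}
Let $v=|\zeta|^2$ in either model. For $s\ge C$, $s^{-1/10}\le b\le1$ and $0<h\le2/s$,
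\[\E\{J^v_{b+h}(s)-J^v_{b-h}(s)\}\le Ch^{1/3}.\]
\end{lemma}

\begin{proof}
Put $u=h^2$ and $r=(b+h+u)/(b-h)$, so that $0<r-1\le Ch^{9/10}$. Let $\tilde\zeta$ be the model built from the Brownian motion $r^{-1/2}W(rt)$, and let $\tilde v=|\tilde\zeta|^2$. Then
\[\tilde\zeta(rx)=r^{-1/2}\int_0^r\{e^{ixt}-\chi m(rx)\}\,dW(t).\]
Since $xm'(x)$ and $xm''(x)$ are bounded, $\tilde\zeta(rx)-\zeta(x)$ and its derivative have variance at most $C(r-1)$. By (\ref{eq:sup}), Lemma~\ref{le:comp} applies to $v$ and $v'(x)=\tilde v(rx)$ with $\beta=\eta$ and $\|\vartheta\|_q\le C_q\sqrt{r-1}$. A change of variable gives $J_{b'}^{v'}(s)=J^{\tilde v}_{b'/r}(rs)$. Hence
\begin{equation}
\label{eq:scale}
J^v_{b+h}(s)\le J^{\tilde v}_{b-h}(rs)+\Delta,\qquad\E\Delta\le2h+Ch^{9/20-4\eta}.
\end{equation}

It remains to replace $rs$ by $s$. The number $\exp\{J^v_{b'}(s)/2\}$ is the norm of the functional $P\mapsto\sqrt{2s}P(is)$. By (\ref{eq:eval}) and the Cauchy--Schwarz inequality, this norm is at most $C(Ms^\eta)^{1/2}$, and it changes by at most $C(r-1)(Ms^\eta)^{1/2}$ when $s$ becomes $rs$. For $b'\ge1/s$ it is at least $c(Ms^\eta)^{-1/2}$, as we see by testing with $P_0(x/s)$ for a fixed $P_0\in\cP_1$. So all the terms are integrable, and
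\[J^v_{b-h}(rs)-J^v_{b-h}(s)\le CM(r-1)s^\eta.\]
Take expectations here and in (\ref{eq:scale}), using that $\tilde v$ has the law of $v$.
\end{proof}

\subsection{Orthogonal polynomials of the periodogram}

Let $\varphi_k$ be the orthonormal polynomials for $I\,d\lambda/2\pi$, and let $\varphi_k^\#(z)=z^k\varphi_k(1/z)$. Then $\varphi_p^\#=A/\hat\sigma$. Put $K_k(z',z)=\sum_{j<k}\varphi_j(z')\overline{\varphi_j(z)}$ and $B_k=\varphi_k/\varphi_k^\#$. For $k\ge1$, $B_k$ is analytic with $|B_k|<1$ in the disk and $|B_k|=1$ on the circle. The Christoffel--Darboux formula [Simon (2005), Section 2.2] is
\begin{equation}
\label{eq:cd}
(1-z'\bar z)K_k(z',z)=\varphi_k^\#(z')\overline{\varphi_k^\#(z)}\{1-B_k(z')\overline{B_k(z)}\}.
\end{equation}
Define
\[L_k=-\log(1-|B_k|^2),\qquad \cJ_k(z)=\log\{(1-|z|^2)K_k(z,z)\}=\log|\varphi_k^\#(z)|^2-L_k(z).\]
Thus $L_k$ is nonnegative and subharmonic, and $\cJ_k$ is superharmonic. By concavity of the logarithm,
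\begin{equation}
\label{eq:inc}
\cJ_{k+1}-\cJ_k=\log\{1+(1-|z|^2)(e^{L_k}-1)\}\ge(1-|z|^2)L_k.
\end{equation}

To connect this with the extremal problem, split a function $a$ on $[0,k/n]$ into the sequences $\{a(t+j/n)\}_{j<k}$, $0\le t<1/n$. The squared norm $\|P\|^2_{v^\lambda}$ is the integral over $t$ of a Toeplitz form in these sequences. The reproducing kernel of the completion of $\cP_{k/n}$ is therefore
\[f(\lambda)K_k(e^{i(\lambda+x/n)},e^{i(\lambda+x'/n)})\int_0^{1/n}e^{i(x-\bar x')t}dt.\]
With $z=e^{i\lambda-s/n}$ and $z'=e^{i(\lambda+x/n)}$, formula (\ref{eq:cd}) gives
\begin{equation}
\label{eq:dict}
J^{v^\lambda}_{k/n}=\cJ_k(z)+\log f(\lambda),\qquad
\cE^{v^\lambda}_{k/n}(x)=\iota\sqrt{f(\lambda)}\,\varphi_k^\#(z')\frac{1-B_k(z')\overline{B_k(z)}}{\sqrt{1-|B_k(z)|^2}},
\end{equation}
where $|\iota|=1$ and $\iota$ does not depend on $x$. So the extremal function determines the fit, up to a constant phase and a small error, once $B_p(z)$ is small.

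\begin{lemma}
\label{le:chain}
Let $\ell\ge1$ be an integer and $r<e^{-1/\ell}$. Let $\omega_z$ be harmonic measure at $z$ on the circle of radius $e^{-1/\ell}$. If $\int(\cJ_{p+\ell}-\cJ_p)d\omega_z\le y\le1$ for all $|z|\le r$, then
\[\sup_{|z|\le r}|B_p(z)|\le Cy^{1/4}\log\{2/(1-r)\}.\]
\end{lemma}

\begin{proof}
Write $\varrho(z,z')=|z-z'|/|1-z'\bar z|$. Take $|z|,|z'|\le r$ with $\varrho(z,z')\le1/2$. By (\ref{eq:inc}) and $\ell(1-e^{-2/\ell})\ge1/2$, some $k\in[p,p+\ell)$ has $\int L_k\,d(\omega_z+\omega_{z'})\le4y$. Then $L_k(z)\le4y$, and
\[\cJ_k(z)\le\log|\varphi_k^\#(z)|^2=\int(\cJ_k+L_k)d\omega_z\le\int\cJ_p\,d\omega_z+5y\le\cJ_p(z)+5y.\]
The same bounds hold at $z'$.

Let $N_j^z=K_j(\cdot,z)/K_j(z,z)^{1/2}$, a unit vector in $L^2(I\,d\lambda/2\pi)$. We have $\|N_k^z-N_p^z\|^2=2-2e^{\{\cJ_p(z)-\cJ_k(z)\}/2}\le5y$, and likewise at $z'$. By (\ref{eq:cd}),
\[|(N_j^z,N_j^{z'})|^2=\frac{1-\varrho(z,z')^2}{1-\varrho\{B_j(z),B_j(z')\}^2}.\]
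The left side changes by $O(\sqrt y)$ between $j=k$ and $j=p$. At $j=k$ the reciprocal of the denominator is $1+O(y)$. Hence $|B_p(z)-B_p(z')|\le Cy^{1/4}$.

Now take $z=0$. Either $k=p$, or (\ref{eq:inc}) gives $L_p(0)\le\cJ_k(0)-\cJ_p(0)$. In both cases $|B_p(0)|^2\le5y$. Any point of modulus at most $r$ can be reached from $0$ in $C\log\{2/(1-r)\}$ radial steps with $\varrho\le1/2$.
\end{proof}

\begin{lemma}
\label{le:B}
For each $\theta\in(0,1/4]$ there is $c_\theta\in(0,\theta)$ such that, if $p/n\ge n^{-c_\theta}$, then w.o.p.\ $|B_p(z)|\le n^{-c_\theta}$ for all $|z|\le\exp(-n^{2\theta-1})$.
\end{lemma}

\begin{proof}
Let $b=p/n$, $\delta=\theta/10^4$, $\ell=\lceil n^{1-\delta}\rceil$ and $s=n/\ell$. For small $c_\theta$ we have $b\ge s^{-1/10}$, and in particular $p\ge\ell$. Put $D(\lambda)=(\cJ_{p+\ell}-\cJ_p)(e^{i\lambda-s/n})$. This function is even, and the matrix bounds in Lemma~\ref{le:reg} give $0\le D\le\log n$ everywhere, w.o.p.

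Divide $[0,\pi]$ into equal arcs of length between $n^{\theta-1}$ and $2n^{\theta-1}$. Divide any arc other than the first and last into $k=\lceil s\rceil$ equal parts, and take points $\lambda_1,\dots,\lambda_k$ at the same offset in each part. By (\ref{eq:dict}), Lemma~\ref{le:coup}, and Lemma~\ref{le:comp} with $u=s^{-30}$ and $\beta=1$, w.o.p.,
\[D(\lambda_i)\le\min\bigl\{J_{b+2/s}^{|\zeta_i|^2}-J_{b-2/s}^{|\zeta_i|^2},\ \log n\bigr\}+1/s\qquad(1\le i\le k).\]
The right sides are independent, with means $O(s^{-1/3})$ by Lemma~\ref{le:dil}. Hoeffding's inequality gives $k^{-1}\sum_iD(\lambda_i)\le Cs^{-1/3}$ w.o.p. This event concerns only the data. By Fubini's theorem and Markov's inequality, w.o.p.\ it fails for at most a fraction $1/n$ of the offsets. So w.o.p.\ the mean of $D$ over every such arc is $O(s^{-1/3})$.

For $|z|\le\exp(-n^{2\theta-1})$, the density of $\omega_z$ varies by a bounded factor on each arc, and each arc has mass $O(n^{-\theta})$. Lemma~\ref{le:chain} therefore applies with $y=Cs^{-1/3}$.
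\end{proof}

\begin{lemma}
\label{le:bound}
(i) Let $\nu>0$ and $p\le n^{1-\nu}$. Then $\sup_{|z|=1}|\varphi_p^\#-\phi_p^\#|\prec\sqrt{p/n}$, where $\phi_p^\#$ is the corresponding polynomial for the weight $f$. (ii) For all $1\le p<n$, $\sup\hat f+\sup(1/\hat f)\prec1$.
\end{lemma}

\begin{proof}
(i) Let $e(\lambda)$ be the Fourier partial sum of order $p$ of $I-f$. The Dirichlet kernel has $L^1$ norm $O(\log n)$, so (\ref{eq:rep}) lets us replace $I$ by $f|d^\varepsilon|^2$ with error $\prec n^{-1/2}$. The result is a quadratic form in $\varepsilon$ minus a constant. Its mean is $O(p/n)$ and its matrix has Hilbert--Schmidt norm $O(\sqrt{p/n})$. By (T2) and a grid, $\sup|e|\prec\sqrt{p/n}$.

Let the sample and population autocovariance matrices $\hat\Gamma$ and $\Gamma$ act on polynomials of degree at most $p$, with the supremum norm on the circle. Then $\hat\Gamma-\Gamma$ has norm at most $C\log n\sup|e|$. The integral kernel of $\Gamma^{-1}$ is the population version of $K_{p+1}$, which is $O(\min\{p,|z-z'|^{-1}\})$ by (T4) and (\ref{eq:cd}). So $\Gamma^{-1}$ has norm $O(\log n)$, and a Neumann series gives $\|\hat\Gamma^{-1}-\Gamma^{-1}\|\prec\sqrt{p/n}$. Apply both operators to the constant polynomial $1$. The images are $\varphi_p^\#(0)\varphi_p^\#$ and $\phi_p^\#(0)\phi_p^\#$, and evaluation at zero fixes the normalization.

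(ii) Fix $\theta$. If $p/n<n^{-c_\theta}$, use (i). Otherwise take $s=n^{2\theta}$ and $x=0$ in (\ref{eq:dict}). Lemma~\ref{le:B} and (\ref{eq:eval}) give $S:=\sup_{|z|=1}|\varphi_p^\#|\prec n^\theta$.

The functions $\hat f$ and $I$ have the same Fej\'er mean of order $p$. Hence $\int_0^1\hat f(\lambda+x/n)dx\le C(n/p)\sup I\prec n^\theta$. If $y=|\varphi_p^\#(e^{i\lambda})|$, Bernstein's inequality shows that the same integral is at least $\int_0^1(y+Sx)^{-2}dx\ge1/(2yS)$. So $1/y\prec n^{2\theta}$ uniformly in $\lambda$. As $\theta$ is arbitrary, (ii) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fit}}

\noindent\emph{Part (a).} Only the residuals remain. Since $\hat\sigma^2=\exp\av{\log\hat f}$, Lemma~\ref{le:bound} gives $\hat\sigma+1/\hat\sigma+\sup|A|\prec1$. Regard $e_t$ as a function of $X\in\R^n$. It is odd and satisfies $|e_t|\le\|Y\|_2$. The latter bound makes the exceptional events below negligible in every moment.

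Consider the data $X+uh$, where $\|h\|_1\le C$ and $u$ is complex with $|u|\le n^{1/2-\nu}$. The sample autocovariance matrix is a polynomial in $u$, and it changes by $\prec n^{-\nu}$ in norm. By Lemma~\ref{le:reg}, $e_t$ is analytic in $u$ and $\prec\sqrt n$ on this disk. Cauchy's estimates give, simultaneously for all such $h$,
\begin{equation}
\label{eq:der}
\partial_u^je_t\prec n^{(1-j)/2}\qquad(|u|\le n^{1/4},\ j=1,2,3).
\end{equation}
The circular series $\mu+\sum_j\psi_j\varepsilon_{t-j}$, with indices reduced modulo $n$ to $\{1,\dots,n\}$, is at $\ell^1$ distance $\prec1$ from $X$ and satisfies (\ref{eq:rep}). By (\ref{eq:der}) with $j=1$, it suffices to treat this series.

Differentiate the Yule--Walker equations in a direction $\dot X$. The vector $(\dot A_1,\dots,\dot A_p)$ is minus the inverse sample autocovariance matrix applied to the Fourier coefficients $1,\dots,p$ of $A\dot I$. Since $|\dot I|\le2|d\dot d|$ and $\sup|Ad|\prec1$, we get $\|\dot A\|_2\prec n^{-1/2}\|\dot X\|_2$. Thus
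\[|\dot e_t|\le\|A\|_2\|\dot Y\|_2+\|\dot A\|_2\|Y\|_2\prec\|\dot X\|_2,\]
and so $\sum_k(\partial e_t/\partial\varepsilon_k)^2\prec1$. With (\ref{eq:der}) for $j=2$, the sum of squares in (T3) is $\prec1$. Hence $e_t-\E e_t\prec1$.

To bound $\E e_t$, change the signs of $\varepsilon_1,\dots,\varepsilon_n$ one at a time. Bound (\ref{eq:der}) holds for every intermediate vector. At step $k$, expand about $\varepsilon_k=0$, conditionally on the other variables. The terms of order at most two have the same expectation for both signs, and the remainder is $O(n^{\nu-1})$ for every $\nu>0$. After $n$ steps $e_t$ has changed sign, so $2|\E e_t|=O(n^\nu)$.

\medskip
\noindent\emph{Parts (b)--(d) for large orders.} Take $\delta$ from Lemma~\ref{le:coup} with $\theta=1/4$, and let $n^{\delta/4}\le s\le n^\delta$. Suppose $b\ge n^{-c_0}$, where $c_0$ is small enough that $b\ge s^{-1/10}$ and that Lemma~\ref{le:B} applies with $2\theta=\delta/4$. By (\ref{eq:dict}), w.o.p., for all $\lambda$ and $x$,
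\begin{equation}
\label{eq:loc}
\cE^{v^\lambda}_{p/n}(x)=\iota\sqrt{f(\lambda)}\,\Psi(\lambda+x/n)^{-1}\{1+O(n^{-c})\}.
\end{equation}
For a model $\zeta$, write $v=|\zeta|^2$ and $\cE=\cE_b^v$. With $u=s^{-30}$, let $\cG$ be the event $J^v_{b+2u}-J^v_{b-2u}\le s^{-8}$. Lemma~\ref{le:dil} gives $\PP(\cG^c)\le Cs^{-2}$. If $\zeta$ is coupled with $\zeta^\lambda$ as in Lemma~\ref{le:coup}, then Lemma~\ref{le:comp} and (\ref{eq:eval}) give
\begin{equation}
\label{eq:trans}
{\bf 1}_\cG\sup_{|x|\le s}|\cE^{v^\lambda}_{p/n}(x)-\cE(x)|\prec s^{-3}.
\end{equation}

Let $U$ be one of $\hat f/f$, $\Psi/\sqrt f$ and $d/\Psi$. Let $\mathcal U$ be its counterpart in the complex model, namely $|\cE|^{-2}$, $1/\cE$ or $\zeta\cE$. Fix $|x|\le s$. Define $\Xi=\overline{\mathcal U(0)}\,\mathcal U(x)$ if $\cG$ holds and this product has modulus at most $s^{1/10}$, and $\Xi=0$ otherwise. The number $\Theta(s,x)=\E\Xi$ does not depend on the data generating process.

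The constant phases $\iota$ and $\psi(\lambda)/|\psi(\lambda)|$ cancel in $\overline UU_x$. By (a), (\ref{eq:loc}) and (\ref{eq:trans}), at the frequencies of Lemma~\ref{le:coup} we have, w.o.p.,
\[|(\overline UU_x)(\lambda_i)-\Xi_i|\le n^{-c}+s^{1/10}{\bf 1}_{\cG_i^c},\]
where the pairs $(\Xi_i,{\bf 1}_{\cG_i})$ are iid. Take $\lceil s\rceil$ equally spaced frequencies in $[n^{-1/2},\pi-n^{-1/2}]$. Apply Hoeffding's inequality to $a(\lambda_i)\Xi_i$ and to ${\bf 1}_{\cG_i^c}$, and integrate over the offset as in Lemma~\ref{le:B}. Negative frequencies are covered because $\overline UU_x$ is invariant under $\lambda\mapsto-\lambda-x/n$. We obtain, for each bounded deterministic $a$, w.o.p.,
\begin{equation}
\label{eq:lln}
\av{a\overline UU_x}=\Theta(s,x)\av{a}+O(n^{-c}).
\end{equation}

We now remove $s$. If $n\le n'\le n^4$, then both $s=n^\delta$ and $s=n'^\delta$ are allowed at sample size $n'$. Applying (\ref{eq:lln}) at that size, with the same $b$ and $a=1$, gives $\Theta(n^\delta,x)-\Theta(n'^\delta,x)=O(n^{-c})$ for $|x|\le n^\delta$. Summing along $n,n^4,n^{16},\dots$ shows that $\Theta(n^\delta,x)$ has a limit and lies within $O(n^{-c})$ of it.

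The limits for the first two choices of $U$ define $Q_b$ and $R_b$. Multiplying $a$ by $ff_x$ or $\sqrt{ff_x}$ and using (T4) proves (b). The Cauchy--Schwarz inequality gives $|Q_b|\le Q_b(0)$ and $|R_b|\le R_b(0)$. Also $R_b(0)=1$, since $\av{\hat f}=\hat\gamma(0)\to\av{f}$.

For the third choice, $\av{\overline UU_x}$ is the characteristic function of the probability measure $\Lambda_n$ on $[0,2]$ with mass $e_t^2/(n\hat\sigma^2)$ at $t/n$. Its limit is therefore the characteristic function of a probability measure $\Lambda_b$ on $[0,2]$. Spreading each atom of $\Lambda_n$ over an interval of length $1/n$ gives a density $\prec1$, by (a). Esseen's smoothing inequality, with (\ref{eq:lln}) on a fine grid of $x$, shows that the two distribution functions differ by $O(n^{-c})$ w.o.p. This proves (c) with $\kappa(b)=\Lambda_b((b,1])$.

For (d), the identity $(1-|t|)_+=(2\pi)^{-1}\int|m(x)|^2e^{ixt}dx$ gives $\hat V=(2\pi)^{-1}\int|m(x)|^2\hat f(x/n)dx/f(0)$. In the bridge model put
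\[V(s)=\frac1{2\pi}\int_{-s}^s|m(x)|^2\min\{|\cE(x)|^{-2},s\}\,dx\in(0,\infty).\]
By (a), (\ref{eq:loc}) and (\ref{eq:trans}), $\log\{\hat V/V(s)\}=O(n^{-c})$ outside probability $O(n^{-c})$. One coupling serves all allowed values of $s$. The argument used for $\Theta$ shows that $\log V(n^\delta)$ converges in probability, at a polynomial rate, to a finite limit $\log V_b$. The statement about $\bar X_n$ follows from Lemma~\ref{le:coup}.

\medskip
\noindent\emph{Small orders and continuity.} Suppose $p/n=O(n^{-c_0})$. By Lemma~\ref{le:bound}(i) and Bernstein's inequality, $\overline\Psi\Psi_x-f_p$ and $\hat f\hat f_x-f_p^2$ are uniformly $\prec\sqrt{p/n}+|x|p/n$. By (a), the mass of $\Lambda_n$ outside $(p/n,1]$ is $\prec p/n$.

For a given small $b>0$, apply these facts to Gaussian white noise of length $\lceil b^{-1/c_0}\rceil$, for which the results for large orders also hold. This shows that $\kappa(b)$, and $Q_b(x)$ and $R_b(x)$ for $|x|\le b^{-c}$, are all $1+O(b^c)$. It also shows that $V_b\to1$ in probability as $b\to0$. Define all of them to be one at $b=0$. The preceding paragraph and (T4) now give (b) and (c) for $b<n^{-c_0}$. They also give $\hat V=f_p(0)/f(0)+o_p(1)$, which is (d) along any sequence with $p\to\infty$. For bounded $p$, (d) is to be read with $f_p(0)$ in place of $f(0)$; we do not use that case.

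Integrate (b) over $|x|\le n^c$, and bound the tails by (a) and $Q_b(0)\prec1$. We get, w.o.p.,
\begin{equation}
\label{eq:tau}
\frac1{2\pi}\int|m(x)|^2\av{a\hat f\hat f_x}dx=\tau(b)\av{af_p^2}+O(n^{-c}).
\end{equation}
For $a=1$ the left side is $\sum_{|j|<n}(1-|j|/n)\gamma^*(j)^2$. If $|b-b'|\le1/n$, one order $p$ is admissible for both $b$ and $b'$. Applying (c), (d) and (\ref{eq:tau}) to white noise with that order proves the continuity statements.

\medskip
\noindent\emph{Part (e).} We may take iid $N(0,1)$ data and fix $b>0$. Keep only $|j|\le p$ in the last sum. There $\gamma^*=\hat\gamma$, and $\E\hat\gamma(j)^2=(n-|j|)/n^2+O(n^{-3/2})$ for $j\ne0$. Taking expectations gives $\tau(b)\ge1+2\int_0^b(1-t)^2dt$, as claimed.

Under the Gaussian bootstrap, a sum of $l\le p$ consecutive terms has variance $n^{-1}\sum_t(Y_{t+1}+\dots+Y_{t+l})^2\le8\max_k(Y_1+\dots+Y_k)^2$. Minkowski's inequality gives
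\[\hat V\le8\lceil n/p\rceil^2n^{-1}\max_k(Y_1+\dots+Y_k)^2.\]
A Brownian bridge stays in any neighborhood of zero with positive probability, so $\PP(V_b<y)>0$.

Finally, suppose $b<1/2$ and $\kappa(b)=0$. By (c), w.o.p.\ the vector $(e_t)_{p<t\le n}$ has norm at most $y\sqrt n$, with $y=n^{-c}$. Its entries are $X_t+\sum_{j=1}^pA_jX_{t-j}-a_0$, where $a_0=A(1)\bar X_n$. For any $\nu>0$, w.o.p.\ the parameter $(A_1,\dots,A_p,a_0)$ has norm at most $n^\nu$, and the vector is an $n^{1/2+\nu}$-Lipschitz function of the parameter. Take a net of mesh $yn^{-\nu}$ in this ball, with at most $(3n^{2\nu}/y)^{p+1}$ points. For a fixed parameter, given $X_1,\dots,X_p$, the vector is a triangular transformation of $X_{p+1},\dots,X_n$ with unit Jacobian. Its norm is thus at most $2y\sqrt n$ with probability at most $(Cy)^{n-p}$. The union bound is $C^nn^{2\nu(p+1)}y^{n-2p-1}$, which tends to zero for small $\nu$. This is a contradiction. \qed

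\subsection{Proofs of Theorems~\ref{th:mean}--\ref{th:band}}

\noindent\emph{Proof of Theorem~\ref{th:mean}.} The $e_t/\sqrt n$ are the Fourier coefficients of $Ad$, and $\sup|Ad|\prec1$. The $L^1$ bound for the Dirichlet kernel shows that the mean of $e_{p+1},\dots,e_n$ is $\prec n^{-1/2}$. By Theorem~\ref{th:fit}, the conditional variance of $\varepsilon_t^*/\hat\sigma$ under the residual bootstrap tends to $\kappa(b)/(1-b)>0$. Under either bootstrap, every conditional moment of $\varepsilon_t^*/\hat\sigma$ is $\prec1$.

Write $\sqrt n(\bar X_n^*-\bar X_n)=\sum_jc_j\varepsilon_j^*/\hat\sigma$. Then $\sum_jc_j^2=f(0)\hat V$ and $|c_j|\le\sqrt n\av{|m_n\Psi|}\prec n^{-1/2}$. Lyapunov's theorem and Theorem~\ref{th:fit}(d) give both limits. By Theorem~\ref{th:fit}(e), $\widetilde V_b=1$ almost surely if and only if $b=0$. \qed

\medskip
\noindent\emph{Proof of Theorems~\ref{th:ratio} and~\ref{th:band}.} Let functions of the frequency act on sequences by convolution with their Fourier coefficients. The statistics are scale invariant, so we may take $X^*-\bar X_n=\Psi\xi$, where the $\xi_j$ are conditionally iid and standardized, with all moments $\prec1$. Let $\Pi$ be the projection on the coordinates $1,\dots,n$. For a real even function $a$ with bounded supremum and variation, put
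\[M=\Psi^T\Pi a\Pi\Psi,\qquad Z(a)=n^{-1/2}(\xi^TM\xi-{\rm tr}\,M).\]
Then $\xi^TM\xi=n\av{aI^\circ}$, where $I^\circ$ is the bootstrap periodogram without mean correction. We have $\E^*\av{|I^*-I^\circ|}\le C\av{|m_n|}\sup\hat f\prec1/n$. The Fej\'er mean of order $n$ of $a$ is within $O(n^{-1}\log n)$ of $a$ in $L^1$, so $n^{-1}{\rm tr}\,M-\av{a\hat f}\prec1/n$. Also $\av{I^*}\to\av{f}$, by (T2).

It therefore suffices to study $Z(a)/\av{f}$ for $a=w-T(\hat f)$, which satisfies $\av{a\hat f}=0$. By Theorem~\ref{th:fit}(b), $T(\hat f)=T(f_p)+O(n^{-c})$. By linearity, (b) and (\ref{eq:tau}) apply to $a$ and $a^2$. By (a) and a union bound over fine grids, they hold simultaneously over $|x|\le n^c$ and over all indicators $w$ of symmetric pairs of intervals.

Put $\widetilde M=\Psi^T\Pi a\Psi$. The Fourier coefficients of $a$ are $O(1/|j|)$, so $\|\Pi a(1-\Pi)\|_{HS}^2=O(\log n)$ and $\|M-\widetilde M\|_{HS}\prec1$. Parseval's identity gives
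\begin{align*}
n^{-1}\|\widetilde M\|_{HS}^2&=\frac1{2\pi}\int|m(x)|^2\av{a^2\hat f\hat f_x}dx=\tau(p/n)\av{a^2f_p^2}+O(n^{-c}),\\
n^{-1}\sum_j\widetilde M_{jj}^2&=\frac1{2\pi}\int|m(x)|^2|\av{a\overline\Psi\Psi_x}|^2dx=O(n^{-c}).
\end{align*}
The second estimate uses $\av{af_p}=O(n^{-c})$. By (T2), the diagonal part of $Z(a)$ has conditional $L^4$ norm $O(n^{-c})$. This is why the kurtosis of the residuals does not enter the limit.

In the off-diagonal part, replace the $\xi_j$ by standard normal variables one at a time. The form is affine in $\xi_j$. Its slope is a linear form in the other variables, of variance $t_j$, where $\max_jt_j\le4\|M\|^2/n\prec1/n$ and $\sum_jt_j\prec1$. For a test function with third derivative $O(1+|y|)$, Taylor's formula, H\"older's inequality and (T2) bound the total change of expectation by a quantity $\prec\sum_jt_j^{3/2}\prec n^{-1/2}$. The resulting Gaussian form has eigenvalues $\prec n^{-1/2}$ and variance $2\tau(p/n)\av{a^2f_p^2}+O(n^{-c})$, so it is asymptotically normal. This proves Theorem~\ref{th:ratio}. With the Cram\'er--Wold device, it also gives the finite dimensional limits in Theorem~\ref{th:band}.

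For tightness, let $a$ correspond to an increment over an interval of length $h$. The test function $y^4$ gives $\E^*Z(a)^4\le Ch^2+n^{-c}$. On the other hand, $\|M\|_{HS}^2\le n\av{a^2}\sup\hat f^2\prec nh$, so (T2) gives $\E^*Z(a)^4\prec h^2$. Use the first bound if $h\ge n^{-c/2}$ and the second otherwise. W.o.p., $\E^*Z(a)^4\le Ch^{3/2}$ for all increments, and Kolmogorov's criterion applies.

The same argument with $(\psi,\varepsilon)$ in place of $(\Psi,\xi)$ recovers the classical limits of $T(I)$ and $F_n$ quoted in the text. The norm of the nonzero Gaussian element $G$ has a continuous distribution function that is strictly increasing on $(0,\infty)$. Hence $\sqrt n\,q^*$ tends in probability to $\sqrt{\tau(b)}$ times its $1-\alpha$ quantile. The coverage statements follow from this and Theorem~\ref{th:fit}(e). \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{th:herm}.} Let $\rho^*=\gamma^*/\gamma^*(0)$. The $q$th Hermite component has conditional variance $q!\,g_q^2\,t_q$, where $t_q=\sum_{|j|<n}(1-|j|/n)\rho^*(j)^q$. By Theorem~\ref{th:fit}(d), $t_1\to_DV_b\sum_j\rho(j)$. By (\ref{eq:tau}), $t_2\to\tau(b)\sum_j\rho(j)^2$.

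Theorem~\ref{th:fit}(b) with $x=0$ and $a=e^{ij\lambda}$ gives $\max_{|j|<n}|\rho^*(j)-\rho(j)|\to0$. For $q\ge3$, the lags $|j|>j_0$ contribute at most $t_2\max_{j_0<|j|<n}|\rho^*(j)|$ to $t_q$. Hence $t_q\to\sum_j\rho(j)^q$. Since $t_q\le t_2$ for $q\ge2$, the tail of the Hermite expansion is uniformly negligible.

Finitely many multiple Wiener integrals of different orders are jointly asymptotically normal and independent if their variances converge and all their nontrivial contractions tend to zero [Nualart and Peccati (2005), Peccati and Tudor (2005)]. Let $R_k$ be the $n\times n$ matrix $\{\rho^*(i-j)^k\}$. The $k$th contraction of the $q$th component has squared norm $g_q^4n^{-2}{\rm tr}\{(R_kR_{q-k})^2\}$. An entrywise product with a correlation matrix does not increase the operator norm, so this is at most $g_q^4\|R_1\|^4/n\prec1/n$. Applying the criterion conditionally, along subsequences, completes the proof. \qed

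\bigskip
\centerline{\bf\large References}
\medskip
{\parindent0pt\parskip4pt

Basak, A., Bose, A. and Sen, S. (2014) Limiting spectral distribution of sample autocovariance matrices. {\it Bernoulli}, 20, 1234--1259.

Berk, K. N. (1974) Consistent autoregressive spectral estimates. {\it Annals of Statistics}, 2, 489--502.

Bessonov, R. and Denisov, S. (2021) Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials. {\it Journal of Functional Analysis}, 280, 109002.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005) Moment inequalities for functions of independent random variables. {\it Annals of Probability}, 33, 514--560.

Breuer, P. and Major, P. (1983) Central limit theorems for non-linear functionals of Gaussian fields. {\it Journal of Multivariate Analysis}, 13, 425--441.

B\"uhlmann, P. (1997) Sieve bootstrap for time series. {\it Bernoulli}, 3, 123--148.

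Dahlhaus, R. and Janas, D. (1996) A frequency domain bootstrap for ratio statistics in time series analysis. {\it Annals of Statistics}, 24, 1934--1963.

Eichinger, B., Luki\'c, M. and Simanek, B. (2021) An approach to universality using Weyl $m$-functions. arXiv:2108.01629.

El Karoui, N. and Purdom, E. (2018) Can we trust the bootstrap in high-dimensions? The case of linear models. {\it Journal of Machine Learning Research}, 19(5), 1--66.

Huang, Y. and Shao, X. (2016) Coverage bound for fixed-$b$ subsampling and generalized subsampling for time series. {\it Statistica Sinica}, 26, 1499--1524.

Kiefer, N. M. and Vogelsang, T. J. (2005) A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. {\it Econometric Theory}, 21, 1130--1164.

Kreiss, J.-P. (1992) Bootstrap procedures for AR($\infty$) processes. In {\it Bootstrapping and Related Techniques}, 107--113. Springer.

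Kreiss, J.-P., Paparoditis, E. and Politis, D. N. (2011) On the range of validity of the autoregressive sieve bootstrap. {\it Annals of Statistics}, 39, 2103--2130.

Lubinsky, D. S. (2009) A new approach to universality limits involving orthogonal polynomials. {\it Annals of Mathematics}, 170, 915--939.

M\'at\'e, A., Nevai, P. and Totik, V. (1991) Szeg\H{o}'s extremum problem on the unit circle. {\it Annals of Mathematics}, 134, 433--453.

Nualart, D. and Peccati, G. (2005) Central limit theorems for sequences of multiple stochastic integrals. {\it Annals of Probability}, 33, 177--193.

Peccati, G. and Tudor, C. A. (2005) Gaussian limits for vector-valued multiple stochastic integrals. {\it S\'eminaire de Probabilit\'es XXXVIII}, 247--262. Springer.

Shao, X. and Politis, D. N. (2013) Fixed $b$ subsampling and the block bootstrap: improved confidence sets based on $p$-value calibration. {\it Journal of the Royal Statistical Society, Series B}, 75, 161--184. arXiv:1204.1035.

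Simon, B. (2005) {\it Orthogonal Polynomials on the Unit Circle, Part 1}. American Mathematical Society.

Sun, Y. and Kaplan, D. M. (2012) Fixed-smoothing asymptotics and accurate $F$ approximation using vector autoregressive covariance matrix estimator. Working paper, University of California, San Diego.

Whittle, P. (1960) Bounds for the moments of linear and quadratic forms in independent variables. {\it Theory of Probability and Its Applications}, 5, 302--305.

Zaitsev, A. Yu. (1987) On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. {\it Probability Theory and Related Fields}, 74, 535--566.
\par}

\end{document}
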